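# One-pass algorithms for connected maximum coverage and the memory cost of the radius

Claude

*Autonomous unpublished manuscript*

**Keywords:** Connected maximum coverage; streaming algorithms; bounded radius subgraph; space lower bounds

**Abstract.** We study the memory needed to approximate connected maximum coverage when the $n$-node graph is known in advance and the set system is read once. Algorithms are randomized, and their time is unrestricted. If an optimal $k$-node solution lies within a given distance $r$ of some node, then $\tilde O(nr/\varepsilon^4)$ bits suffice for the factor $1-\varepsilon$. The previous bound, for fixed $\varepsilon$, was $\tilde O(nk)$. Conversely, the factor $0.95$ requires $\Omega(nr)$ bits when $3\le r=k\le n/4$. For $200\le r\le\operatorname{polylog} n$, this lower bound holds for every budget $r\le k\le\sqrt n$, even if the output may exceed the budget by one percent. Coarser approximations do not depend on the radius. On every connected graph, $\tilde O(n^{1+\delta})$ bits give a constant factor for each fixed $\delta>0$, and $\tilde O(n)$ bits give the factor $\Omega(1/\log^4 n)$.

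## 1. Introduction

The connected maximum coverage problem asks for a connected subgraph on at most $k$ nodes whose associated sets have the largest union. We ask how much of the set system must be remembered in order to solve it.

In the search for cancer driver pathways [1,2], the graph is a gene interaction network, and the set of a gene lists the patients in whom it is mutated. One network serves many studies, while the table of mutations grows with every cohort. It is therefore natural to fix the network and to summarize the table as it arrives.

Formally, we are given a connected graph $G=(V,E)$ on $n$ nodes and a budget $2\le k\le n$. Each node $v$ has a set $S_v$ of elements, called *patients*, from a universe of size $N$. The *entries* $(v,p)$ with $p\in S_v$ arrive once each, in arbitrary order. At the end we must output a connected set of at most $k$ nodes. The notation $\tilde O$ hides factors polylogarithmic in $nN$.

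The approximation factors of Vandin et al. [1] and of Hochbaum and Rao [2] are of order $1/r$, where $r$ is the radius of the optimal subgraph. The loss comes from paying for a path to the center with each selected set. It can be avoided. Cervenjak et al. [3] obtained the factor $\Omega(\varepsilon^3/r^\varepsilon)$, and a recent algorithm of Belgi and Nutov [4] yields $\Omega(1/\log k)$. Inamdar et al. [5] studied parameterized approximations. All these algorithms have access to the entire set system.

Without the connectivity requirement, Bateni et al. [6] showed that $\tilde O(n)$ bits preserve a $(1-\varepsilon)$-approximate solution for fixed $\varepsilon$. McGregor and Vu [7] obtained a similar bound when whole sets arrive one at a time. These results use the freedom to add any set to a solution. The bound that does carry over to connected solutions is $\tilde O(nk)$, which suffices to estimate the coverage of all $k$-node sets [6]. Lower bounds for estimating coverage functions appear in [8], but they do not apply to an algorithm that only outputs one good set. We know of no earlier study of memory for the connected problem.

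Our main result is that the linear dependence on the radius, although avoidable in the approximation factor, is necessary in the memory. Given a bound $r$ on the radius of an optimal $k$-node solution, or of the graph, the *Radius Filter* gives the factor $1-\varepsilon$ with $\tilde O(nr/\varepsilon^4)$ bits. The factor $0.95$ requires $\Omega(nr)$ bits. This lower bound has a short proof when $3\le r=k\le n/4$. A different construction extends it to all budgets $r\le k\le\sqrt n$, and to outputs of $1.01k$ nodes, when $200\le r\le\operatorname{polylog}n$.

Our second result is that this cost arises only for accurate solutions. Whatever the radius, the *Multiscale Filter* gives a constant factor with $\tilde O(n^{1+\delta})$ bits, and the factor $\Omega(1/\log^4 n)$ with $\tilde O(n)$ bits. Thus, when $k=n/4$, the factor $0.95$ needs $\Omega(n^2)$ bits, while some positive constant factor needs only $\tilde O(n^{1.01})$.

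These guarantees hold with probability at least $2/3$ and assume exact optimization over the stored entries. In polynomial time we lose a further factor $O(\log k)$.

## 2. Preliminaries and notations

Logarithms are binary, and $[b]=\{1,\dots,b\}$. Distances and diameters are measured in $G$, and $V(x,d)$ is the set of nodes within distance $d$ of $x$. A node set is *feasible* if it is connected and has at most $k$ nodes. We write $f(Y)=|\bigcup_{v\in Y}S_v|$, and $z^*$ for the maximum of $f$ over feasible sets. Since $G$ is connected, some optimal solution has exactly $k$ nodes.

The memory of an algorithm is the number of bits it holds between entries. We do not charge for the graph, for tables computed from the graph alone, or for random bits. The stream is fixed before the random bits are drawn. A *one-pass $\gamma$-approximation* outputs, with probability at least $2/3$, a feasible set of coverage at least $\gamma z^*$.

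**Definition 1.** An integer $r\ge1$ is a *radius bound* for an instance if some optimal solution with exactly $k$ nodes is contained in a ball $V(x,r)$.

The two parameters of [2], the radius of the optimal $k$-node subgraph and the radius of $G$, are both radius bounds. The node $x$ is not given to the algorithm.

**Lemma 1.** *A connected set $Y$ with at most $ck$ nodes, $c\ge1$, is a union of at most $3c$ feasible sets. Hence $f(Y)\le 3cz^*$.*

**Proof.** A walk around a spanning tree of $Y$ has fewer than $2ck$ positions. Cut it into at most $\lceil 2c\rceil\le 3c$ stretches of at most $k$ positions. □

Both algorithms use a hierarchy of overlapping clusters. Its construction is the ball-growing argument behind sparse covers [9], multi-embeddings [10] and clan embeddings [11]. We prove the form that we need.

**Lemma 2.** *For integers $t,h\ge1$ there is a rooted forest of subsets of $V$, called clusters, with its roots at level $h$. The children of a level-$i$ cluster are subsets of it at level $i-1$, and the level-$0$ clusters are singletons. Moreover:*

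*(a) Each level-$i$ cluster contains a node, its center, within distance $2^{i+1}t$ of all its nodes.*

*(b) Every nonempty set of diameter less than $2^h$ lies in a root. Every nonempty subset of a level-$(i+1)$ cluster that has diameter less than $2^i$ lies in a child of that cluster.*

*(c) The clusters of each level have total size at most $n^{1+1/t}$.*

**Proof.** Treat $V$ as the parent of the roots, and put $\beta_i(U)=\max_{x\in U}|U\cap V(x,2^it)|$. To form the level-$i$ children of $B$, for $i\ge1$, start with $U=B$ and repeat the following step until $U$ is empty.

Choose $x\in U$ attaining $\beta_i(U)$, and let $U_j=U\cap V(x,2^i(t+j))$ for $0\le j\le t$. Then $|U_0|=\beta_i(U)$ and $|U_t|\le\beta_{i+1}(B)$. So some $j<t$ satisfies
$$|U_{j+1}|/|U_j|\le\big(\beta_{i+1}(B)/\beta_i(U)\big)^{1/t}.$$
Create the child $C=U_{j+1}$ with center $x$, and delete $U_j$ from $U$.

The children of a level-$1$ cluster are its singletons. Property (a) is immediate. For (b), consider the first step that deletes a node of the given set. At that step the whole set lies in $U_{j+1}$.

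For (c), note that $\beta_i(C)\le\beta_i(U)$, so $|C|\beta_i(C)^{1/t}\le|U_j|\beta_{i+1}(B)^{1/t}$. The deleted sets partition $B$. Summing over the children gives
$$\sum_C|C|\,\beta_i(C)^{1/t}\le|B|\,\beta_{i+1}(B)^{1/t}.$$
Induction from $B=V$ proves (c) for $i\ge1$. Levels $0$ and $1$ have the same total size. □

## 3. Sampling the patients

Sampling reduces the optimum to $\tilde O(k)$ while approximately preserving the values of all solutions. This step is standard for maximum coverage [6,7], and we include it in a form that applies to both of our algorithms.

A *filter* is a one-pass rule that stores *records* and never deletes them. A record consists of an entry and $O(\log nN)$ further bits, and the filter has no other memory. An entry is *kept* if it appears in a record.

**Definition 2.** Let $\mathcal Y$ be a family of feasible sets. A filter is a *$(\gamma,A)$-filter for $\mathcal Y$* if, for every stream and every $Y\in\mathcal Y$, the following holds with probability at least $0.9$: at most $Az^*/k$ records are stored, and the kept entries form an instance with optimum at least $\gamma f(Y)$.

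Let $0<\varepsilon\le1$ and $\Lambda=c_0k\log(nN)/\varepsilon^2$, for a sufficiently large constant $c_0$. We also use an offline algorithm that has factor $\alpha$ for all set systems on $G$. Exhaustive search gives $\alpha=1$.

**Algorithm 1** Sampling.

1. For $j=0,\dots,\lceil\log N\rceil$, sample each patient independently with probability $2^{-j}$, and run the filter on the entries of the sampled patients. Abandon a run once it exceeds $5A\Lambda/k$ records.
2. For each remaining run, apply the offline algorithm to the kept entries. Let $Y_j$ be its solution and $y_j$ the coverage of $Y_j$ in those entries.
3. Give run $0$ the score $y_0$, and run $j\ge1$ the score $2^j(y_j-\varepsilon\Lambda)$. Output the solution with the highest score.

**Lemma 3.** *Suppose that Algorithm 1 uses a $(\gamma,A)$-filter for a family containing an optimal solution. Then it is a one-pass $(\alpha\gamma-4\varepsilon)$-approximation with $\tilde O(A/\varepsilon^2)$ bits.*

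**Proof.** The memory bound follows from step 1. Let $f_j$ be the coverage function of sample $j$. By the Chernoff bound, the inequality
$$|f_j(Y)-2^{-j}f(Y)|\le\varepsilon\,(2^{-j}f(Y)+\Lambda)$$
fails with probability at most $2\exp(-\varepsilon^2\Lambda/3)$. So with probability at least $0.9$ it holds for all $j$ and all feasible $Y$, of which there are at most $n^k$. Assume this. Then each run has score at most $(1+\varepsilon)f(Y_j)$.

Take the least $j$ with $2^{-j}z^*\le2\Lambda$. Sample $j$ has optimum at most $5\Lambda$. Let $V^*$ be an optimal solution in the family. With probability at least $0.9$, run $j$ is not abandoned and $y_j\ge\alpha\gamma f_j(V^*)$.

If $j=0$, the score of this run is at least $\alpha\gamma z^*$. Otherwise $2^j\Lambda<z^*$, so $2^jf_j(V^*)\ge(1-2\varepsilon)z^*$ and the score is at least $(\alpha\gamma-3\varepsilon)z^*$. Dividing by $1+\varepsilon$ proves the claim. □

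## 4. One-pass algorithms for the connected maximum coverage problem

Keeping every entry gives a $(1,nk)$-filter, because $|S_v|\le z^*$ for every $v$. This recovers the bound $\tilde O(nk)$. The two filters below store less.

### 4.1. The radius filter

Bateni et al. [6] exchange a small part of the optimum for random sets, which cover the patients that have many entries. We make this exchange within a cluster. As in [2], each random set is paid for with a path to the center.

Let $0<\varepsilon\le1/4$, and let $\mathcal Y_r$ be the family of connected $k$-node sets contained in a ball of radius $r$. Apply Lemma 2 with $t=\lceil\log n\rceil$ and the least $h$ such that $2^h>2r$. We use only the roots that have at least $k$ nodes. Their total size is at most $2n$, and every member of $\mathcal Y_r$ lies in one of them. Each root lies within distance $\rho=2^{h+1}t=O(r\log n)$ of its center.

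If $k<40\rho/\varepsilon^2$, we keep every entry. Otherwise we run Algorithm 2 with $q=\lfloor\varepsilon k/(40\rho)\rfloor\ge1$.

**Algorithm 2** Radius filter.

1. For each root $B$, choose $Z_B\subseteq B$ by including each node independently with probability $q/|B|$.
2. When $(v,p)$ arrives, consider each root $B$ containing $v$. Store $(B,v,p)$ unless a record $(B,u,p)$ with $u\in Z_B$ is already stored.

**Lemma 4.** *The expected number of records is at most $4nz^*/q$.*

**Proof.** Fix $B$ and put $\theta=q/|B|$. For a patient $p$ with $d$ entries in $B$, the expected number of records is
$$\sum_{j=0}^{d-1}(1-\theta)^j=\frac{1-(1-\theta)^d}{\theta}=\frac{\Pr[Z_B\text{ covers }p]}{\theta}.$$
So $B$ accounts for $\mathbb E f(Z_B)/\theta$ records in expectation. Any $q$ nodes of $B$, together with shortest paths to the center, form a feasible set. Therefore $f(Z_B)\le\lceil|Z_B|/q\rceil z^*$ and $\mathbb E f(Z_B)\le2z^*$. Summing $2z^*|B|/q$ over the roots gives the bound. □

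**Lemma 5.** *For each $Y\in\mathcal Y_r$, with probability at least $0.95$ the kept entries have optimum at least $(1-4\varepsilon)f(Y)$.*

**Proof.** Let $B$ be a root containing $Y$. With probability at least $0.95$ we have $|Z_B|\le20q$. In that case $Z_B$ can be joined to the center by at most $\varepsilon k/2$ edges.

Put $\ell=\lceil\varepsilon k\rceil$. We split a rooted spanning tree of $Y$ into edge-disjoint subtrees, each with between $\ell$ and $3\ell$ edges. While more than $3\ell$ edges remain, take a deepest node with at least $\ell$ edges below it. Each of its branches has at most $\ell$ edges, so we can cut off a union of branches with between $\ell$ and $2\ell$ edges.

Since $\varepsilon k\ge160$, the number of subtrees lies between $1/(4\varepsilon)$ and $1/\varepsilon$. Hence one subtree covers at most $4\varepsilon f(Y)$ patients that no other subtree covers. Discard it, and join the other subtrees and $Z_B$ to the center. The number of edges is at most
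$$(k-1-\varepsilon k)+\rho/\varepsilon+\varepsilon k/2\le k-1,$$
so the resulting set is feasible. If an entry $(v,p)$ of a remaining subtree was not kept, then a kept entry covers $p$ from $Z_B$. □

**Theorem 1.** *Given a radius bound $r$, there is a one-pass $(1-\varepsilon)$-approximation with $\tilde O(nr/\varepsilon^4)$ bits.*

**Proof.** By Lemmas 4 and 5 and Markov's inequality, Algorithm 2 is a $(1-4\varepsilon,\,O(n\rho/\varepsilon^2))$-filter for $\mathcal Y_r$. When $k<40\rho/\varepsilon^2$, so is the rule that keeps every entry. Apply Lemma 3 with $\alpha=1$ and rescale $\varepsilon$. □

### 4.2. Removing the radius: the multiscale filter

When the radius is large, a separate path for each random node is too expensive. We use random trees instead, whose leaves share most of their paths. A patient with many entries in a cluster is likely to be covered by a random tree in that cluster.

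Adding such trees at every level would cost a logarithmic factor. We therefore discard an entry only when it is replaceable at many levels. A single level then repairs a constant fraction of the loss.

Fix an integer $t\ge2$, and choose $h$ with $2k\le2^h<4k$. Take the forest of Lemma 2. Delete every level-$i$ cluster with fewer than $2^{i-2}$ nodes, together with its descendants. A remaining level-$0$ cluster $\{v\}$ is called a *copy* of $v$. The *mass* of a level-$i$ cluster is defined by
$$\mu(B)=2^i+\sum_{C\text{ child of }B}\mu(C).$$
By Lemma 2(c), the roots have total mass at most $4(h+1)n^{1+1/t}$.

Let $J_0$ be the set of levels in $[h]$ that are not divisible by $t$. A *pattern* is a set $J\subseteq J_0$ with $|J_0\setminus J|\le h/t$. There are at most $\sum_{j\le h/t}\binom hj\le(et)^{h/t}$ patterns.

For each patient $p$ and pattern $J$, the filter maintains a set $X_{p,J}$ of copies, with one record per copy. The *load* of a level-$i$ cluster $B$ is
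$$\phi_{p,J}(B)=\frac{2^{|J\cap[i]|}}{\mu(B)}\cdot\#\{\text{copies in }X_{p,J}\text{ in the subtree of }B\}.$$
We say that $B$ is *full* for $(p,J)$ if $i\in J$ and $\phi_{p,J}(B)\ge2^{i/t}$.

**Algorithm 3** Multiscale filter.

1. Start with all sets $X_{p,J}$ empty.
2. When $(v,p)$ arrives, consider in turn each copy of $v$ and each pattern $J$. Add the copy to $X_{p,J}$ unless one of its ancestors is full for $(p,J)$.

One insertion raises a load by at most $1$. Hence, for every cluster $B$ at a level $i\in J$,
$$\phi_{p,J}(B)\le2\cdot2^{i/t}.\tag{1}$$
From now on, the sets $X_{p,J}$ and the loads have their final values.

The random trees appear only in the analysis. A *$J$-probe* from a level-$i$ cluster $B$ visits $B$, and stops if $i=0$. Otherwise it makes two independent draws if $i\in J$, and one draw if $i\notin J$. A draw selects each child $C$ with probability $\mu(C)/\mu(B)$, and selects nothing with the remaining probability. Each draw that selects a child starts an independent $J$-probe from it.

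The next proof uses the second moment method familiar from percolation on trees [12] and from the rounding of group Steiner trees [13].

**Lemma 6.** *Consider a $J_0$-probe from a level-$i$ cluster $B$.*

*(a) The nodes whose copies it visits can be joined to the center of $B$ by at most $16t^22^i$ edges.*

*(b) For every patient $p$ and pattern $J$, it visits a copy in $X_{p,J}$ with probability at least $\phi_{p,J}(B)/(2t\,2^{i/t})$.*

**Proof.** We use the bound $\sum_{d\ge0}2^{-d/t}\le2t$.

(a) The probe makes at most $2^{i-j-\lfloor(i-j)/t\rfloor}$ visits at level $j$. The center of a cluster at that level is within distance $2^{j+2}t$ of the center of its parent. The total length of these paths is at most $\sum_{j<i}8t\,2^i2^{-(i-j)/t}\le16t^22^i$.

(b) Ignoring the second draw at the levels in $J_0\setminus J$ leaves a $J$-probe. Let $\xi$ count the visits of this $J$-probe to $X_{p,J}$, with multiplicity. Then $\mathbb E\xi=\phi$, where $\phi=\phi_{p,J}(B)$. We show by induction on $i$ that
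$$\mathbb E\xi^2\le\sigma_i\phi,\qquad\text{where }\sigma_i=\sum_{j=0}^i2^{j/t}\le2t\,2^{i/t}.$$
For $i=0$ we have $\xi\in\{0,1\}$. For $i\ge1$, average the induction hypothesis over the selected child. This shows that the count $\xi'$ from a single draw satisfies $\mathbb E\xi'^2\le\sigma_{i-1}\mathbb E\xi'$, which settles the case $i\notin J$. If $i\in J$, there are two independent draws, each of mean $\phi/2$. By (1),
$$\mathbb E\xi^2\le\sigma_{i-1}\phi+\phi^2/2\le\sigma_i\phi.$$
Finally, if $\phi>0$ then $\Pr[\xi>0]\ge(\mathbb E\xi)^2/\mathbb E\xi^2\ge\phi/\sigma_i$. □

**Lemma 7.** *Algorithm 3 stores at most $Az^*/k$ records, where $A=O\big(t^3h\,n^{1+1/t}(8et)^{h/t}\big)$.*

**Proof.** Fix a root $B$ and a pattern $J$. By Lemmas 6(a) and 1, the nodes reached by a $J_0$-probe from $B$ cover $O(t^2)z^*$ patients. Summing Lemma 6(b) over the patients therefore gives
$$\sum_p\phi_{p,J}(B)=O(t^3\,2^{h/t})\,z^*.$$
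Also $2^{|J|}\ge2^{h-2h/t}\ge k\,2^{-2h/t}$. So the number of records for $J$ in the subtree of $B$ is $O(t^38^{h/t})\,\mu(B)z^*/k$. Now sum over the roots and the patterns. □

**Lemma 8.** *For every connected set $Y$ of $k$ nodes, the kept entries have optimum $\Omega(f(Y)/t^4)$.*

**Proof.** Walk twice around a spanning tree of $Y$, and retain the first $2^h\le4k-4$ positions. This walk visits all of $Y$ and uses each edge at most four times. Halve it repeatedly into stretches of $2^i$ positions, for $i=h,\dots,0$.

A stretch of $2^i$ positions has diameter less than $2^i$ and at least $2^{i-2}$ distinct nodes. By Lemma 2(b), we can assign to it a level-$i$ cluster containing its nodes, so that its two halves receive children of that cluster. None of the assigned clusters was deleted. In particular, each position receives a copy of its node.

For each patient $p$ covered by $Y$, choose a position whose node $v$ has $p\in S_v$. Call $p$ *lost* if $(v,p)$ was not kept. If at most half of these patients are lost, then $Y$ itself proves the lemma. Assume otherwise.

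For a lost patient $p$, consider the ancestors of the copy at its chosen position. Let $F_p$ be the set of levels at which the ancestor is full for $(p,J)$ for some pattern $J$. We claim that $|F_p|>h/t$. If not, $J=J_0\setminus F_p$ is a pattern for which no ancestor is full at the end. Loads never decrease, so the copy was added to $X_{p,J}$. This contradicts the assumption that $p$ is lost.

It follows that some level $i$ belongs to $F_p$ for at least $f(Y)/(2t)$ lost patients. Start a $J_0$-probe from the cluster assigned to each of the $2^{h-i}$ stretches at that level. By Lemma 6(b), each of these patients is covered through a kept entry with probability at least $1/(2t)$. Hence some outcome covers at least $f(Y)/(4t^2)$ patients through kept entries.

Join each probe to its stretch through the center of its cluster. Together with $Y$, this gives a connected set with at most
$$k+2^{h-i}\big(16t^22^i+2^{i+1}t\big)=O(t^2k)$$
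nodes. Lemma 1, applied to the kept entries, completes the proof. □

**Theorem 2.** *For every connected graph and every integer $t\ge2$, there is a one-pass $\Omega(1/t^4)$-approximation with $\tilde O\big(t^{11}n^{1+(6+\log t)/t}\big)$ bits. In particular, $\tilde O(n^{1+\delta})$ bits give a constant factor for each fixed $\delta>0$, and $\tilde O(n)$ bits give the factor $\Omega(1/\log^4n)$.*

**Proof.** By Lemmas 7 and 8, Algorithm 3 is a $(\gamma,A)$-filter for all connected $k$-node sets, with $\gamma=\Omega(1/t^4)$. Since $2^h<4n$, we have $A=\tilde O(t^3n^{1+(6+\log t)/t})$. Apply Lemma 3 with $\alpha=1$ and $\varepsilon=\gamma/8$. For the two special cases, take $t$ to be a large constant and $t=\lceil\log n\rceil+1$, respectively. □

**Complexity:** The clusters and both filters take polynomial time. For the offline step we can use [4, Theorem 1(i)], with unit edge costs and every choice of root. It finds in polynomial time a tree with $O(k\log k)$ edges and coverage at least $z^*/2$. Lemma 1 turns this into a feasible set with factor $\alpha=\Omega(1/\log k)$. Apply Lemma 3 with $\varepsilon=\alpha\gamma/8$. This gives polynomial-time one-pass algorithms with factor $\Omega(1/\log k)$ and either $\tilde O(nr)$ or $\tilde O(n^{1+\delta})$ bits. With $\tilde O(n)$ bits, the factor is $\Omega(1/\log^5n)$.

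## 5. Lower bounds

Our hard streams have $N\le n$, and all entries of a patient arrive consecutively. The first part of the stream encodes many random symbols. The second part determines which of them a good solution must know. This plan follows the lower bound of Goel et al. [14] for streaming matchings. We use the following standard fact.

**Lemma 9.** *Let $x=(x_\omega)_{\omega\in\Gamma}$ be independent uniform symbols in $[D]$, and let $W$ be an $s$-bit function of $x$. Let $\Theta$ be independent of $x$. Suppose that $\Theta$ determines a nonempty set $Q\subseteq\Gamma$ of fixed size, which contains every index with the same probability. Then any guess made from $(W,\Theta)$ is correct on an expected fraction at most $1/D+\sqrt{s/|\Gamma|}$ of the symbols indexed by $Q$.*

**Proof.** Let $I_\omega$ be the mutual information between $x_\omega$ and $W$. Independence gives $\sum_\omega I_\omega\le s$. By Pinsker's inequality, for each value of $\Theta$ the guess of $x_\omega$ is correct with probability at most $1/D+\sqrt{I_\omega}$. Average over $\omega$ and use the concavity of the square root. □

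In both applications, we first fix the random bits of the algorithm so that it succeeds with probability at least $2/3$ over the random instance. Then $W$ is its memory after the first part, and $\Theta$ consists of the random choices defining the second part.

### 5.1. A budget equal to the radius bound

**Theorem 3.** *Let $3\le r=k\le n/4$. There is an $n$-node graph of radius at most $r$ on which every one-pass $0.95$-approximation uses $\Omega(nr)$ bits.*

**Proof.** Let $L=k-2$. The graph has layers $V_0,\dots,V_{L+1}$, with all edges between consecutive layers. Each of $V_1,\dots,V_L$ has two nodes, and $V_{L+1}=\{o\}$. The remaining nodes, at least $n/2$ of them, form $V_0$. Choose independent uniform symbols $x_{u,i}\in[2]$ for $u\in V_0$ and $i\in[L]$.

The first part has a patient $(i,a)$ for each $i\in[L]$ and $a\in[2]$. This patient is covered by node number $a$ of $V_i$, and by every $u\in V_0$ with $x_{u,i}\ne a$. The second part chooses $u\in V_0$ uniformly. It adds $L$ patients covered only by $u$, and $L$ patients covered only by $o$.

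The path from $u$ to $o$ through the nodes numbered $x_{u,i}$ covers all $4L$ patients. A feasible set covering at least $3.8L$ patients contains $u$ and $o$, and so has exactly one node in each layer. Its coverage is $3L$ plus the number of layers $i$ in which it uses node $x_{u,i}$.

The output therefore guesses an expected fraction at least $\frac23\cdot0.8=\frac12+\frac1{30}$ of the symbols $x_{u,1},\dots,x_{u,L}$. Lemma 9 gives $s\ge|V_0|L/900$. □

### 5.2. Large budgets and relaxed solutions

The last proof depends on an exact budget. A few spare nodes, chosen at random from $V_0$, would cover almost all patients of the first part. When $k$ is much larger than $r$, spare nodes can always be found, as in Lemma 5. We need a graph in which they are of little use.

**Theorem 4.** *Let $H\ge1$ be an integer, let $200\le r\le k\le\sqrt n$, and suppose that $\log n\ge6r^{1/H}\log r$. There is a graph with at most $n$ nodes and radius at most $r$ with the following property. A one-pass algorithm that, with probability at least $2/3$, outputs a connected set of at most $1.01k$ nodes and coverage at least $0.95z^*$ must use*
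$$\Omega\big(nr/(80H)^H\big)$$
*bits. The implied constant is absolute.*

The rest of this subsection proves the theorem. Put
$$b=\lfloor(r/200)^{1/H}\rfloor,\qquad L=b^H,\qquad g=\lceil b/(40H)\rceil.$$
List the points of $[b]^H$ as $a(1),\dots,a(L)$ in reflected Gray code order. In this order each coordinate sweeps back and forth, the first coordinate fastest. The step from $a(\tau)$ to $a(\tau+1)$ changes one coordinate by $1$. The index of that coordinate is at least $i$ exactly when $b^{i-1}$ divides $\tau$. We call $\tau$ a *time*, and write $a_i(I)=\{a_i(\tau):\tau\in I\}$.

**Lemma 10.** *Every interval $I$ of at least two times satisfies $\prod_i|a_i(I)|\le4(|I|-1)$.*

**Proof.** Let $u=|I|-1$, and choose $i$ with $b^{i-1}\le u<b^i$. Of the $u$ steps in $I$, at most one changes a coordinate of index above $i$. At most $u/b^{i-1}+1$ change a coordinate of index at least $i$. If no coordinate above $i$ changes, the product is at most $b^{i-1}(u/b^{i-1}+2)\le3u$. Otherwise it is at most $2b^{i-1}(u/b^{i-1}+1)\le4u$. □

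**The graph.** Let $\Sigma$ be a set of $b+g-1$ tokens. A *placement at $d\in[b]$* puts a pile of $g$ tokens on position $d$, and one token on every other position of $[b]$. A *site* is a tuple $(\tau,\lambda_1,\dots,\lambda_H)$, where $\lambda_i$ is a placement at $a_i(\tau)$.

Suppose that the step from $\tau$ to $\tau+1$ changes coordinate $i$ from $d$ to $d'$. Two sites with these times are *adjacent* if their placements agree, except for the contents of positions $d$ and $d'$ in placement $i$. In other words, a step moves the pile by one position and rearranges tokens only on the two positions involved.

A *block* has ten numbered nodes for each site, with all edges between the nodes of adjacent sites. Each site at time $1$ also has its own *stem*: a path of $L$ new nodes, whose last node is adjacent to the ten nodes of the site.

There are $T=((b+g-1)!/g!)^H\le L^{2b}$ sites at each time. A block therefore has $n_0=11LT\le r^{3b}\le\sqrt n$ nodes. The graph consists of $M=\lfloor(n-1)/n_0\rfloor$ blocks and a *hub* adjacent to the first node of every stem. Thus $Mn_0\ge n/2$ and $M\ge\sqrt n/2$. Every site at a time $\tau>1$ has a neighbor at time $\tau-1$, so all nodes are within distance $2L\le r$ of the hub.

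**The first part of the stream.** Each block has its own patients, indexed by $\Sigma^H$. Their number is at most $L(1+\frac1{40H})^H\le1.03L$. A site *offers* the patient $p=(p_1,\dots,p_H)$ of its block if $p_i$ lies in the pile of $\lambda_i$ for every $i$. Each site offers $g^H$ patients.

Let $\Gamma$ be the set of all pairs of a site and a patient that it offers, over all blocks. For each such pair $\omega$, choose an independent uniform symbol $x_\omega\in[10]$. The patient is covered by node number $x_\omega$ of that site. We have
$$|\Gamma|=MLTg^H\ge\frac{ng^H}{22}\ge\frac{nr}{4400\,(80H)^H}.\tag{2}$$

**The second part of the stream.** Let $m=\lfloor(k-1)/(2L)\rfloor$, so that $99\le m\le M$. Choose $m$ *active* blocks uniformly. In each of them, choose independent uniform injections $\pi_1,\dots,\pi_H:[b]\to\Sigma$.

The *planned site* at time $\tau$ is defined as follows. Its placement $i$ has token $\pi_i(c)$ on position $c$ for every $c$, and the other $g-1$ tokens on position $a_i(\tau)$. Consecutive planned sites are adjacent. The *regular* patients of the block are
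$$p(\tau)=\big(\pi_1(a_1(\tau)),\dots,\pi_H(a_H(\tau))\big),\qquad\tau\in[L].$$
The planned site at time $\tau$ offers $p(\tau)$ and no other regular patient.

Let $Q\subseteq\Gamma$ consist of the $mL$ pairs of a planned site and its regular patient. For each pair in $\Gamma$, exactly one choice of injections in its block puts it in $Q$. Indeed, the site determines $\pi_i$ away from the pile, and the patient determines the remaining value. So all pairs are equally likely to lie in $Q$.

A *station* is a planned site, or a single node on the stem of a planned site at time $1$. There are $2mL$ stations. For each station, the second part adds four patients, covered exactly by the nodes of that station.

Take the hub, the stem stations, and the node of each planned site that covers its regular patient. These $2mL+1\le k$ nodes are connected, and hence
$$z^*\ge9mL.\tag{3}$$

The next lemma shows that leaving the planned route gains few regular patients, although every site offers $g^H$ patients.

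**Lemma 11.** *Let $K$ be a connected set of nodes in an active block that meets no station and is adjacent to a planned site. Then $K$ covers at most $4|K|$ regular patients.*

**Proof.** We may assume that $K$ meets a site. No stem links two different sites. So the sites met by $K$, together with the adjacent planned site, form a connected set of sites. Their times form an interval $I$ with $2\le|I|\le|K|+1$.

Fix $i$ and a position $c\notin a_i(I)$. At the planned site, position $c$ of placement $i$ holds only $\pi_i(c)$. No step between the sites under consideration changes this position. Therefore $\pi_i(c)$ is never in the pile of placement $i$.

It follows that $K$ can cover $p(\tau)$ only if $a_i(\tau)\in a_i(I)$ for every $i$. By Lemma 10, there are at most $4|K|$ such times $\tau$. □

**Proof of Theorem 4.** Let $Y$ be the output. For each planned site in which $Y$ has exactly one node, use the number of that node as the guess of the corresponding symbol in $Q$. Guess the other symbols arbitrarily, and let $\kappa$ be the number of correct guesses.

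Suppose that the algorithm succeeds. Then $Y$ meets a station or the hub, since otherwise it lies in one block and covers at most $1.03L$ patients. We count the patients covered by $Y$ in three groups.

1. The first-part patients of active blocks that are not regular number at most $0.03mL$. We exclude them from the other two groups.
2. A station containing $j\ge1$ nodes of $Y$ contributes four patients of the second part and at most one regular patient. This is at most $4j$, unless $j=1$ and the guess is correct. So the stations contribute at most four patients per node, plus $\kappa$.
3. Delete the stations and the hub from $Y$. Each remaining component $K$ lies in one block, and is adjacent to a planned site or to the hub. In the first case it contributes at most $4|K|$ patients, by Lemma 11. In the second case it covers nothing unless it contains a whole stem, and then it covers at most $1.03L\le4|K|$ patients.

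Since $|Y|\le1.01k\le2.02L(m+1)$ and $m\ge99$, we obtain
$$f(Y)\le4|Y|+0.03mL+\kappa\le8.2\,mL+\kappa.$$
By (3), $f(Y)\ge8.55\,mL$. Hence $\kappa\ge0.35|Q|$ whenever the algorithm succeeds, and $\mathbb E\kappa>0.2|Q|$. Lemma 9 with $D=10$ gives $s\ge|\Gamma|/100$. The theorem follows from (2). □

**Corollary 1.** *Fix $c>0$. If $200\le r\le\log^cn$ and $r\le k\le\sqrt n$, then the task in Theorem 4 requires $\Omega(nr)$ bits. The implied constant depends only on $c$.*

**Proof.** Take $H=\lceil2c\rceil$. Then $r^{1/H}\le\sqrt{\log n}$, so the hypothesis of Theorem 4 holds for all large $n$. □

## 6. The memory bounds and a comparison with the results of Bateni et al.

The table lists the one-pass bounds for fixed $\varepsilon,\delta>0$ and unrestricted time.

| Problem | Factor | Bits | Source |
|---|---|---|---|
| Without connectivity | $1-\varepsilon$ | $\tilde O(n)$ | [6] |
| Connected | $1-\varepsilon$ | $\tilde O(nk)$ | follows from [6] |
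| Connected, radius bound $r$ | $1-\varepsilon$ | $\tilde O(nr)$ | Theorem 1 |
| Connected, $3\le r=k\le n/4$ | $0.95$ | $\Omega(nr)$ | Theorem 3 |
| Connected, $200\le r\le\operatorname{polylog}n$, $r\le k\le\sqrt n$, $1.01k$ nodes allowed | $0.95$ | $\Omega(nr)$ | Corollary 1 |
| Connected, any radius | constant | $\tilde O(n^{1+\delta})$ | Theorem 2 |
| Connected, any radius | $\Omega(1/\log^4n)$ | $\tilde O(n)$ | Theorem 2 |

Since $k$ is always a radius bound, Theorem 1 includes the bound $\tilde O(nk)$, and improves it by a factor $k/r$ up to logarithms. The exponent $c$ in Corollary 1 is arbitrary. So no algorithm achieves the factor $0.95$ with $\tilde O(nr^{1-\delta})$ bits on all graphs, even with one percent more nodes. In particular, the $\tilde O(n)$ bound of [6] does not extend to connected solutions.

Two questions remain open. We do not know whether $nr$ is the right order when $r$ is polynomial in $n$ and $k$ is much larger than $r$. We also do not know whether $\tilde O(n)$ bits suffice for some constant factor.

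## References

[1] F. Vandin, E. Upfal, B.J. Raphael, Algorithms for detecting significantly mutated pathways in cancer, J. Comput. Biol. 18 (3) (2011) 507–522.

[2] D.S. Hochbaum, X. Rao, Approximation algorithms for connected maximum coverage problem for the discovery of mutated driver pathways in cancer, Inf. Process. Lett. 158 (2020) 105940.

[3] P. Cervenjak, J. Gan, N. Kakimura, S.W. Umboh, A. Wirth, A radius-sensitive approximation algorithm for connected submodular maximization, in: Proc. AAMAS, 2026, arXiv:2605.30053.

[4] A. Belgi, Z. Nutov, Group Steiner tree and directed submodular orienteering, arXiv:2612.31745, 2026.

[5] T. Inamdar, S. Jana, M. Kundu, D. Lokshtanov, S. Saurabh, M. Zehavi, FPT approximations for connected maximum coverage, in: Proc. ITCS, 2026, arXiv:2601.08639.

[6] M. Bateni, H. Esfandiari, V. Mirrokni, Almost optimal streaming algorithms for coverage problems, in: Proc. SPAA, 2017, arXiv:1610.08096.

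[7] A. McGregor, H.T. Vu, Better streaming algorithms for the maximum coverage problem, in: Proc. ICDT, 2017, arXiv:1610.06199.

[8] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, A. Tomkins, Sketching intersection profiles: a simple proof and three applications, arXiv:2606.13182, 2026.

[9] B. Awerbuch, D. Peleg, Sparse partitions, in: Proc. FOCS, 1990, pp. 503–513.

[10] Y. Bartal, M. Mendel, Multiembedding of metric spaces, SIAM J. Comput. 34 (1) (2004) 248–259.

[11] A. Filtser, H. Le, Clan embeddings into trees, and low treewidth graphs, in: Proc. STOC, 2021.

[12] R. Lyons, Random walks, capacity and percolation on trees, Ann. Probab. 20 (4) (1992) 2043–2088.

[13] N. Garg, G. Konjevod, R. Ravi, A polylogarithmic approximation algorithm for the group Steiner tree problem, J. Algorithms 37 (1) (2000) 66–84.

[14] A. Goel, M. Kapralov, S. Khanna, On the communication and streaming complexity of maximum bipartite matching, in: Proc. SODA, 2012, pp. 468–485.
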